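# A Short Proof of the Bounds on Probabilities of Causation with Nonbinary Treatment and Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Pearl bounded the probabilities of causation for multivalued treatments and effects in eight separately proved theorems. We obtain all eight from one set identity and two short arguments. We then prove the strongest known form of the result, the tight closed-form bounds, whose existing proofs use the max-flow/min-cut theorem. A single exchange in a matrix replaces the flow argument. The proofs are self-contained and cover any finite numbers of treatments, outcomes, and hypothetical terms.

## Introduction

Decisions in medicine and marketing often depend on how one individual would respond to several different actions. Probabilities of causation describe such responses. They enter the objective of unit selection (Li and Pearl 2019) and the analysis of personalized decisions (Mueller and Pearl 2022).

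Li and Pearl (2022) give the example of a cancer patient who has three treatments to choose from. He asks how likely it is that surgery would kill him, chemotherapy would do nothing, and radiation would cure him. No study observes all three responses in one patient, so in general the answer can only be bounded.

Pearl (1999) defined the binary probabilities of causation in structural causal models (SCMs), and Tian and Pearl (2000) found their tight bounds. Li and Pearl (2022) treated the nonbinary case in their Theorems 4–11, which we call LP4–LP11. Their main result is the system of recursive bounds LP8–LP11. Shu, Wang, and Li (2025) derived closed-form bounds and conjectured that they are tight. Shu and Li (2026) proved the conjecture and unified the formulas, using a reduction between linear programs and the max-flow/min-cut theorem. Tabri (2026) solved a more general problem about incomplete records, also by max-flow/min-cut. Deja (2026) gave a direct proof for two lower bounds with a single hypothetical term.

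This paper contributes proofs, and claims no new bound. Theorems 1 and 2 contain LP4–LP11 in full. Their proofs are short because the observed evidence is treated as an arbitrary event, which removes the separate cases. Theorem 3 gives the tight bounds without linear programs, flows, or cuts. The proof of Li and Pearl's result does not depend on it.

## Preliminaries

The treatment $X$ has values $x_1,\dots,x_m$, and the effect $Y$ has values $y_1,\dots,y_n$. We also write $x_p$ and $y_q$ for the events $X=x_p$ and $Y=y_q$. The sure event is $\Omega$. We put $u^+=\max\{u,0\}$ and $J-t=J\setminus\{t\}$.

A *model* is a joint distribution of $X$ and the counterfactual variables $Y_{x_1},\dots,Y_{x_m}$. The observed effect obeys *consistency*: $Y=Y_{x_p}$ on $x_p$ (Galles and Pearl 1998). Every SCM gives a model. Conversely, a model comes from the SCM whose exogenous variable is the whole tuple.

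The *data* are the experimental probabilities $P(Y_{x_p}=y_q)$ and the observational probabilities $P(x_p,y_q)$. We assume that they come from some model. An event is *observable* if $X$ and $Y$ determine it.

**Definition 1 (Probability of causation).** Let $J\subseteq\{1,\dots,m\}$ be nonempty. For each $t\in J$, fix an outcome $y_{i(t)}$ and call $A_t=\{Y_{x_t}=y_{i(t)}\}$ a *hypothetical term*. For an observable event $E$, put

$$
T=E\cap\bigcap_{t\in J}A_t,\qquad Q(J,E)=P(T).
$$

The probability of necessity and sufficiency, $\mathrm{PNS}=P(y_x,y'_{x'})$, has two hypothetical terms and $E=\Omega$. Conditional queries, such as the probabilities of necessity and of sufficiency, are obtained by dividing by $P(E)$.

Among individuals who did not receive $x_t$, the term $A_t$ holds on $S_t=A_t\setminus x_t$ and fails on $D_t=A_t^c\setminus x_t$. By consistency, the data determine the probabilities of both sets:

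$$
s_t=P(S_t)=P(A_t)-P(x_t,y_{i(t)}),\qquad d_t=P(D_t)=1-P(x_t)-s_t.
$$

The individuals who received $x_p$ and whose observed values agree with the query form the observable event

$$
E_p=\begin{cases}E\cap x_p\cap y_{i(p)},&p\in J,\\ E\cap x_p,&p\notin J,\end{cases}
\qquad e_p=P(E_p).
$$

On $x_p$, the term $A_p$ (if present) coincides with $y_{i(p)}$, and every other $A_t$ coincides with $D_t^c$. This gives the identity on which all three proofs rest:

$$
T\cap x_p\;=\;E_p\cap\bigcap_{t\in J-p}A_t\;=\;E_p\setminus\bigcup_{t\in J-p}D_t. \tag{1}
$$

We also use the Fréchet inequalities, of which the first is the union bound for the complements:

$$
\sum_{j=1}^{r}P(B_j)-(r-1)\;\le\;P\Big(\bigcap_{j=1}^{r}B_j\Big)\;\le\;\min_jP(B_j). \tag{2}
$$

The theorems are ordered by the number of hypothetical terms, and the appendix contains their proofs.

## Probabilities of Causation with a Single Hypothetical Term

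One pair of bounds covers every kind of evidence.

**Theorem 1.** *Let $J=\{t\}$, let $E$ be observable, and put $h=P(E\setminus x_t)$. Then*

$$
e_t+(h-d_t)^+\;\le\;Q(\{t\},E)\;\le\;e_t+\min\{h,s_t\}. \tag{3}
$$

*Moreover, $Q(\{t\},E)$ satisfies the bounds in Table 1.*

| | Evidence $E$ | Lower bound | Upper bound |
|---|---|---|---|
| LP4 | $y_{i(t)}$ | $\max\{P(x_t,y_{i(t)}),\ P(A_t)+P(E)-1\}$ | $\min\{P(A_t),P(E)\}$ |
| LP5 | $y_q$, $q\ne i(t)$ | $\max\{0,\ P(A_t)+P(E)-1,\ \sum_{p\ne t}(P(x_p,y_q)-d_t)^+\}$ | $\min\{s_t,h\}$ |
| LP6 | $x_p$, $p\ne t$ | $(P(E)-d_t)^+$ | $\min\{s_t,P(E)\}$ |
| LP7 | $x_p\cap y_q$, $p\ne t$ | $(P(E)-d_t)^+$ | $\min\{s_t,P(E)\}$ |

*Table 1: Li and Pearl's single-term bounds in the present notation.*

## Probabilities of Causation with Multiple Hypothetical Terms

We first state Li and Pearl's recursive bounds. The recursion starts from Table 1, together with the exact values $P(A_t)$ for the pair $(\{t\},\Omega)$ and $0$ when the evidence is the empty set.

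**Theorem 2 (Li and Pearl).** *Let $k=|J|\ge2$. Let $E$ be $\Omega$, $x_r$, $y_q$, or $x_r\cap y_q$, where $r\notin J$. Define*

$$
\mathrm{LB}(J,E)=\max\left\{\begin{array}{l}
0,\\
\sum_{t\in J}P(A_t)+P(E)-k,\\
\max_{t\in J}\big[\mathrm{LB}(J-t,\Omega)+\mathrm{LB}(\{t\},E)-1\big],\\
\sum_{p=1}^m\mathrm{LB}(J-p,E_p)
\end{array}\right\}, \tag{4}
$$

$$
\mathrm{UB}(J,E)=\min\left\{\begin{array}{l}
\min_{t\in J}P(A_t),\quad P(E),\\
\min_{t\in J}\mathrm{UB}(J-t,\Omega),\quad \min_{t\in J}\mathrm{UB}(\{t\},E),\\
\sum_{p=1}^m\mathrm{UB}(J-p,E_p)
\end{array}\right\}, \tag{5}
$$

*where the sums over $p$ are omitted for $E=x_r$ and $E=x_r\cap y_q$. Then*

$$
\mathrm{LB}(J,E)\le Q(J,E)\le\mathrm{UB}(J,E).
$$

The four choices of $E$ give LP8, LP9, LP10, and LP11, in that order. For $E=\Omega$, the entries $P(E)$ and $\mathrm{UB}(\{t\},E)$ are redundant, and LP8 does not list them. We read the misprinted subscripts $x_{i_t}$ and $y_{j_r}$ of the original as $x_{j_t}$ and $y_{i_r}$.

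Identity (1) also yields the best possible bounds.

**Theorem 3 (Shu, Wang, and Li; Shu and Li).** *Let $J$ be nonempty and $E$ observable. Put $e=\sum_{p=1}^m e_p$ and $d=\sum_{t\in J}d_t$, and let*

$$
L=\max\Big\{0,\ \ e-d,\ \ \max_{t\in J}\,(e_t+d_t-d)\Big\},
$$

$$
U=\min\Big\{e,\ \ \min_{t\in J}\,(e_t+s_t),\ \ \min_{I\subseteq J,\ |I|\ge2}\frac{\sum_{t\in I}s_t}{|I|-1}\Big\},
$$

*with the last entry omitted if $|J|=1$. The values of $Q(J,E)$ over all models with the given data form exactly the interval $[L,U]$.*

Applying Theorem 2 to models that attain the endpoints shows that $\mathrm{LB}\le L\le U\le\mathrm{UB}$. For $|J|=1$, the interval $[L,U]$ is the one in (3).

## Examples

### Binary Treatment and Effect

For PNS, take $A_1=y_x$, $A_2=y'_{x'}$, and $E=\Omega$. Besides $0$, the entries of $L$ are

$$
e-d=P(y_x)-P(y_{x'}),\qquad e_1-d_2=P(y)-P(y_{x'}),\qquad e_2-d_1=P(y_x)-P(y).
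$$

The entries of $U$ are $P(x,y)+P(x',y')$, $P(y_x)$, $P(y'_{x'})$, and

$$
s_1+s_2=P(y_x)-P(y_{x'})+P(x,y')+P(x',y).
$$

These are the bounds of Tian and Pearl (2000).

### Choice of Treatment

The cancer patient's query has $J=\{1,2,3\}$ and $E=\Omega$. Table 2 is computed from Li and Pearl's data.

| $t$ | Term $A_t$ | $P(A_t)$ | $P(x_t)$ | $e_t$ | $s_t$ | $d_t$ |
|---|---|---|---|---|---|---|
| 1 | death under surgery | 639 | 265 | 7 | 632 | 3 |
| 2 | no change under chemotherapy | 552 | 346 | 10 | 542 | 12 |
| 3 | cure under radiation | 567 | 289 | 72 | 495 | 116 |

*Table 2: Probabilities in units of $1/900$.*

Li and Pearl report the recursive bounds $[0,\,0.099]$. Theorem 3 gives $[57/900,\,89/900]\approx[0.063,\,0.099]$.

The two extreme models illustrate the proof. For the upper endpoint, keep every $D_t$ away from $E_1\cup E_2\cup E_3$, so that all 89 units belong to $T$. For the lower endpoint, let $D_3$ cover $E_1\cup E_2$, and place $D_1$ and $D_2$ disjointly inside $E_3$. Since $D_3$ cannot meet $E_3$, exactly $72-3-12=57$ units remain.

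## Discussion

We compare the proofs with earlier ones and identify what is borrowed.

First, Theorems 1 and 2 use the same elementary facts as Li and Pearl's proofs: consistency, additivity, and the Fréchet inequalities. The saving here is in length and cases. Their four single-term derivations reduce to one split of $T$, and their four recursive proofs become one paragraph. Deja (2026, Lemma 1) uses the same split for the lower bounds with $E=y_q$.

Second, the method changes in the difficult part of Theorem 3, the attainment of $L$. Shu and Li (2026, Lemmas 12–14) construct an extremal arrangement within each treatment group and apply max-flow/min-cut to a capacitated network. They then reduce $2^k$ cuts to $k+2$, evaluate those cuts, and extend the argument to the other kinds of evidence. None of these steps is needed here. One failed term excludes an individual from $T$, and the only restriction on the position of $D_t$ is that it avoid $x_t$. The problem is therefore to keep mass off the diagonal of a matrix, and one exchange settles it.

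Third, several ingredients of that proof are known:

- Allocating unobserved failures to eligible records is the viewpoint of Tabri (2026), who solves the allocation by a flow.
- The rearrangement step is a direct form of Lemma 4 of Shu and Li and Theorem 3.1 of Tabri.
- The inequalities for $U$ and the choice of the numbers $z_p$ follow Shu and Li's Proposition 8, Corollary 9, and Lemma 10.
- The exchange is the usual one for transportation tables. Matrices supported on one row and one column appear as the extremal case in the work of Erdős and Minc (1973) on prescribed diagonals.

All of these steps are proved below.

## Conclusion

The event behind a probability of causation is an observable set from which sets of known size have been removed. Li and Pearl's eight theorems follow from this description and the Fréchet inequalities. Moving the removed sets gives the tight bounds.

## References

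Deja, M. 2026. Bottleneck strata for bounds on probabilities of causation from combined experimental and observational data. arXiv:2611.37116.

Erdős, P.; and Minc, H. 1973. Diagonals of nonnegative matrices. *Linear and Multilinear Algebra*, 1: 89–95.

Galles, D.; and Pearl, J. 1998. An axiomatic characterization of causal counterfactuals. *Foundations of Science*, 3(1): 151–182.

Li, A.; and Pearl, J. 2019. Unit selection based on counterfactual logic. In *Proceedings of IJCAI-19*, 1793–1799.

Li, A.; and Pearl, J. 2022. Probabilities of causation with nonbinary treatment and effect. arXiv:2208.09568. Also in *Proceedings of AAAI*, 38 (2024): 20465–20472.

Mueller, S.; and Pearl, J. 2022. Personalized decision making – a conceptual introduction. Technical Report R-513, UCLA.

Pearl, J. 1999. Probabilities of causation: Three counterfactual interpretations and their identification. *Synthese*, 121: 93–149.

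Shu, X.; and Li, A. 2026. Unified sharp bounds on probabilities of causation. arXiv:2610.27398.

Shu, X.; Wang, S.; and Li, A. 2025. Identification of probabilities of causation: From recursive to closed-form bounds. arXiv:2505.15274.

Tabri, R. V. 2026. Sharp Fréchet–Hoeffding bounds under selectively incomplete observation. arXiv:2611.03075.

Tian, J.; and Pearl, J. 2000. Probabilities of causation: Bounds and identification. *Annals of Mathematics and Artificial Intelligence*, 28: 287–313.

## Appendix

### Proof of Theorems

**Theorem 1.** *The bounds in (3) and Table 1 hold.*

*Proof.* By (1), the part of $T$ inside $x_t$ is $E_t$, and the part outside is

$$
(E\setminus x_t)\setminus D_t=(E\setminus x_t)\cap S_t.
$$

This set has probability at least $(h-d_t)^+$ and at most $\min\{h,s_t\}$, which proves (3).

In Table 1, we have $e_t=P(x_t,y_{i(t)})$ in the first row and $e_t=0$ in the others. Substitution in (3) gives all entries but two. The entry $P(A_t)+P(E)-1$ comes from (2). The sum in LP5 adds the lower bounds LP7 for the disjoint events $T\cap x_p$, $p\ne t$. ∎

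**Theorem 2.** *The recursion (4)–(5) satisfies $\mathrm{LB}\le Q\le\mathrm{UB}$.*

*Proof.* First put the true values $Q$ in place of LB and UB on the right sides of (4) and (5). By (1), both sums over $p$ then equal $P(T)$. Apart from $0$, every other entry is a bound (2) for one of the two ways of writing $T$ as an intersection:

$$
T=E\cap\bigcap_{t\in J}A_t\quad(k+1\text{ events}),\qquad
T=\Big(\bigcap_{u\in J-t}A_u\Big)\cap(A_t\cap E)\quad(\text{two events}).
$$

Each entry is nondecreasing in the substituted values. It therefore remains valid when these are replaced by lower bounds in (4) or upper bounds in (5). Now induct on $|J|$, starting from Theorem 1 and treating $E=x_r$ and $E=x_r\cap y_q$ first at each size. In this order, every pair on a right side has already been treated. ∎

This completes the proof of LP4–LP11.

**Theorem 3.** *The attainable values of $Q(J,E)$ form the interval $[L,U]$.*

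*Proof.* Put $F=\bigcup_pE_p$. Since $D_t$ avoids $x_t$, identity (1) gives

$$
T=F\setminus\bigcup_{t\in J}D_t. \tag{6}
$$

*Validity.* Let $z=P(T)$ and $z_p=P(T\cap x_p)$. The union bound in (6) gives $z\ge e-d$. In (1), it gives $z\ge z_t\ge e_t-(d-d_t)$ for $t\in J$. Hence $z\ge L$.

Next, $z_p\le e_p$ for all $p$, and $z-z_t\le s_t$ for $t\in J$ because $T\setminus x_t\subseteq S_t$. Thus $z\le e$ and $z\le e_t+s_t$. Summing $z-z_t\le s_t$ over $t\in I$ gives $(|I|-1)z\le\sum_{t\in I}s_t$. Hence $z\le U$.

*Rearrangement.* Realize a model with the given data on $[0,1]$ with Lebesgue measure, so that events can be cut into pieces of prescribed probabilities. We may replace each $D_t$ by any event outside $x_t$ of probability $d_t$.

To do so, cut the new event into pieces of probabilities $P(Y_{x_t}=y_q,\,X\ne x_t)$ for $q\ne i(t)$. Redefine $Y_{x_t}$ to be $y_q$ on the corresponding piece and $y_{i(t)}$ on the rest of $x_t^c$, leaving it unchanged on $x_t$. This preserves $X$, $Y$, the distribution of $Y_{x_t}$, and all other counterfactual variables. The data are therefore unchanged, and the sets $D_t$ can be chosen separately.

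*Attaining $U$.* Put $\ell_p=(U-s_p)^+$ for $p\in J$ and $\ell_p=0$ otherwise. The definition of $U$ gives

$$
\ell_p\le e_p,\qquad \sum_p\ell_p\le U\le\sum_pe_p.
$$

For $\sum_p\ell_p\le U$, use the entry of $U$ indexed by $I=\{t:\ell_t>0\}$; the inequality is immediate if $|I|\le1$. Hence there are numbers $z_p\in[\ell_p,e_p]$ with sum $U$.

Choose $Z\subseteq F$ with $P(Z\cap x_p)=z_p$. For $t\in J$, we have $P(Z\setminus x_t)=U-z_t\le s_t$, while $P(x_t^c)=s_t+d_t$. So each $D_t$ can be placed outside $Z$. Then $Z\subseteq T$ by (6), and validity forces $P(T)=U$.

*Attaining $L$.* Introduce two slack values, $e_0=(d-e)^+$ and $d_0=(e-d)^+$. Consider nonnegative matrices $(c_{pt})$ with row sums $e_p$ for $0\le p\le m$ and column sums $d_t$ for $t\in\{0\}\cup J$. Both lists have total $\max\{e,d\}$, so these matrices form a nonempty compact set. Choose one that minimizes $\sum_{t\in J}c_{tt}$.

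For $p\ge1$, cut $E_p$ into pieces $E_{pt}$ of probabilities $c_{pt}$. For $t\in J$, the pieces $E_{pt}$ with $p\ne t$ lie outside $x_t$ and have total probability at most $d_t$. Choose $D_t$ to contain them. There are two cases.

- Suppose that $c_{tt}=0$ for all $t\in J$. By (6), only the pieces $E_{p0}$ can contribute to $P(T)$. Thus $P(T)\le d_0=(e-d)^+\le L$.

- Suppose that $c_{rr}>0$ for some $r\in J$. Then $c_{pt}=0$ whenever $p\ne r$ and $t\ne r$. Otherwise we could subtract a small $\varepsilon>0$ from $c_{rr}$ and $c_{pt}$ and add it to $c_{rt}$ and $c_{pr}$, keeping all row and column sums and lowering the minimized sum. It follows that $c_{pr}=e_p$ for $p\ne r$ and $c_{rt}=d_t$ for $t\ne r$. So $D_r$ covers $F\setminus E_r$ up to a null set, and the other sets $D_t$ cover disjoint pieces of $E_r$ of total probability $d-d_r$. Thus $P(T)\le e_r-(d-d_r)\le L$.

In either case, validity forces $P(T)=L$.

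Finally, mixtures of the two extreme models have the same data and give every value between $L$ and $U$. ∎
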